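# When diagnostics suffice: from two-sample tests to error control for Gaussian knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoffs control the False Discovery Rate (FDR) when each variable can be exchanged with its synthetic copy. Blain et al. (2024) proposed to check this by asking a classifier to separate real rows from knockoff rows, which tests only a necessary condition. We ask whether the FDR can be inflated while no classifier notices. For Gaussian knockoffs built from any fixed covariance estimate, we show that it cannot, provided that the generator is not degenerate. Whatever the dependence structure, the response and the knockoff statistic, the excess FDR is at most $\sqrt n$ times the Hellinger distance between a real row and a knockoff row, up to a tail term and an explicit factor. The number of variables enters only through logarithms, and the bound is sharp up to logarithms. It applies even when the data and their knockoffs are almost maximally non-exchangeable. The usual equi-correlated generator is often degenerate, and it can then lose error control while every classifier is exactly at chance. Shrinking its parameter removes this blind spot.

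## 1 Introduction

Many studies in genetics and brain imaging look for the few variables that remain informative about an outcome once all the others are known. The candidates are numerous and strongly dependent, so a list of discoveries is of little use without a bound on its errors. Knockoffs (Barber and Candès, 2015; Candès et al., 2018) provide such a bound by making each variable compete with a synthetic copy.

The guarantee requires that exchanging variables with their copies leave the joint distribution unchanged. In applications the copies are often drawn from a fitted Gaussian model, which is at best an approximation. Blain et al. (2024) showed that the resulting loss of error control can be severe. They proposed a Classifier Two-Sample Test (C2ST; Lopez-Paz and Oquab, 2017) as a diagnostic: if a classifier can separate real rows from knockoff rows, the knockoffs are invalid. They point out that the converse is false, since shuffling the knockoff rows destroys validity without changing their distribution. Yet in their experiments with Gaussian knockoffs, the diagnostic fires whenever the FDR is inflated.

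This raises a question. *Can a misspecified Gaussian generator inflate the FDR without changing the distribution of the rows in a detectable way?*

There is reason to fear that it can. The generator is a Markov kernel, and the diagnostic checks that the law of the data is nearly stationary for it. Under strong dependence this kernel mixes slowly, so a nearly stationary law can be far from the fitted model. It can also be far from exchangeable with its knockoffs (Proposition 4).

We prove that the answer is nevertheless negative for non-degenerate generators. Near-stationarity forces near-invariance under each *single* swap, with only a logarithmic loss in the dimension, and single swaps are enough for error control. The only condition on the data concerns the size of individual coordinates.

Sections 2 and 3 set up the framework and the diagnostic. Section 4 states the guarantee. Section 5 shows by exact examples that it is sharp and identifies the blind spot. Section 6 compares these results with earlier work. Proofs are in the appendices.

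## 2 Knockoff framework

**Notation.** We write $C$ for a universal constant that may change from line to line, and $e_j$ for the $j$-th basis vector. If $\mu$ is a measure and $K$ a Markov kernel, $\mu K$ is the image of $\mu$ under $K$. The Hellinger distance between finite measures is
$$H(\mu,\nu)=\Big(\int(\sqrt{d\mu}-\sqrt{d\nu})^2\Big)^{1/2}.$$
It does not increase under a Markov kernel. For probability measures, $H^2/2\le \mathrm{TV}\le H$ and $H(\mu^{\otimes n},\nu^{\otimes n})\le\sqrt n\,H(\mu,\nu)$.

**Problem setup.** We observe $n$ independent copies of $(X,Y)$, stored in $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y$. The law of $X$ is $P$. The null set $\mathcal H_0$ and its complement $\mathcal H_1$ satisfy $Y\perp X_{\mathcal H_0}\mid X_{\mathcal H_1}$. When $P$ has a positive density, this holds for $\mathcal H_0=\{j: Y\perp X_j\mid X_{-j}\}$. For a selected set $\hat S$,
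$$\mathrm{FDP}=\frac{|\hat S\cap\mathcal H_0|}{|\hat S|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

**Knockoffs.** A generator is a kernel $K$ that draws $\tilde X\sim K(X,\cdot)$, independently across rows and without using $Y$. The knockoffs are exchangeable if the law of $(X,\tilde X)$ is invariant under every map $\mathrm{swap}(j)$, which exchanges $X_j$ and $\tilde X_j$.

**Inference.** A knockoff statistic is a function $W(\mathbf X,\tilde{\mathbf X},\mathbf Y)\in\mathbb R^p$ such that swapping the $j$-th pair of columns changes the sign of $W_j$ and nothing else. The procedure at level $q$ selects $\hat S=\{j:W_j\ge T\}$. Here $T$ is the smallest nonzero $t\in\{|W_1|,\dots,|W_p|\}$ such that
$$1+\#\{j:W_j\le -t\}\le q\,\#\{j:W_j\ge t\},$$
and $T=\infty$ if there is none. Exchangeable knockoffs give $\mathrm{FDR}\le q$.

## 3 Gaussian knockoffs and their diagnostic

### 3.1 The generator

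Let $\hat\Sigma$ be a positive definite matrix and let $D=\mathrm{diag}(s)$, with $s_{\min}=\min_j s_j>0$ and $D\preceq2\hat\Sigma$. Both are fixed, or fitted on independent data. We choose units so that the fitted mean is zero and $\hat\Sigma$ has unit diagonal. The Gaussian generator is
$$K(x,\cdot)=\mathcal N\big(x-D\hat\Sigma^{-1}x,\;2D-D\hat\Sigma^{-1}D\big).$$
It gives exchangeable knockoffs when $X$ has law $Q=\mathcal N(0,\hat\Sigma)$. We do not assume that $P$ is Gaussian, or that $\hat\Sigma$ is close to its covariance.

**Definition (Margin).** The generator has margin $\eta\in[0,1]$ if $D\preceq(2-\eta)\hat\Sigma$. It is *degenerate* if $2\hat\Sigma-D$ is singular.

Multiplying any admissible $s$ by $0.9$ gives margin $0.2$, and halving it gives margin $1$.

### 3.2 What the diagnostic measures

A real row has law $P$ and a knockoff row has law $PK$. The C2ST compares these two laws on $\mathbb R^p$ and ignores the pairing. The best possible test needs on the order of $H(P,PK)^{-2}$ independent rows to separate them. We therefore take $H(P,PK)$ as the size of the signal available to the diagnostic.

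## 4 When the diagnostic suffices: controlling the FDR

**Theorem 1 (Sufficiency of the diagnostic).** *Let $K$ be a Gaussian generator with margin $\eta>0$, and let $P$ be any law on $\mathbb R^p$. Suppose that $\tau\ge1$ and $\varepsilon\in(0,1]$ satisfy*
$$H(P,PK)+P\Big(\max_j|X_j|>\tau\Big)^{1/2}\le\varepsilon. \tag{1}$$
*Set*
$$\kappa=\frac{\tau}{\sqrt{s_{\min}}}+\frac1\eta,\qquad L=\log(3p/\varepsilon).$$
*Then, for every $n$, every response and every knockoff statistic,*
$$\mathrm{FDR}\le q+C\kappa L^4\sqrt n\,\varepsilon .$$
*Moreover, for every $j$, the laws of $(X,\tilde X)$ and $(X,\tilde X)_{\mathrm{swap}(j)}$ are within Hellinger distance $C\kappa L^{7/2}\varepsilon$.*

The tail term vanishes for variables bounded by $\tau$. If each variable is marginally sub-Gaussian, a union bound allows $\tau$ of order $\sqrt L$. Nothing is assumed about sparsity, the smoothness of $P$, or the largest eigenvalue of $\hat\Sigma$.

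**Corollary 2.** *Let $N\ge4$ and suppose that $P(\max_j|X_j|>\tau)\le1/N$. Suppose that no classifier has accuracy above $2/3$ when deciding whether a batch of $N$ independent rows is real or knockoff. Then*
$$\mathrm{FDR}\le q+C\kappa\sqrt{n/N}\,\log^4(pN).$$

Indeed, the assumption gives $1-(1-H(P,PK)^2/2)^N\le1/3$. Hence $H(P,PK)^2\le1/N$, and (1) holds with $\varepsilon=2/\sqrt N$.

Thus any defect that inflates the FDR by a constant at sample size $n$ can be seen in about $\kappa^2n$ unlabelled, unpaired rows, up to logarithms.

**Why the theorem holds.** Apply the generator repeatedly to a real row. By (1), this changes its law slowly, so the chain stays in a bounded box for a long time. The conditional mean of each coordinate is a sum of decaying exponentials. If it stays bounded for $k$ steps, its speed must fall to about $1/k$. Consequently, the density of $PK^k$ relative to $Q$ has slope about $1/k$ along every coordinate axis, apart from a small set of starting points.

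Passing from time $k$ to time $2k$ changes the law by about $k\varepsilon$, and this change also has relative slope about $1/k$. Each dyadic time scale therefore contributes only $\varepsilon$. The relative density is nearly flat along every axis, which is what single swaps require.

**Classifiers of bounded cost.** Theorem 1 refers to the best classifier, which may be intractable. A weaker bound needs only explicit ones. For an even integer $k\ge2$, let $\mathcal C_k$ consist of the following randomized scores $g(x)\in[0,1]$.

1. Apply the generator $t\le4k$ times to $x$, and report whether the path, including $x$, leaves $[-\tau,\tau]^p$.
2. Insert $x$ among $n-1$ fresh rows from $P$. Apply the generator to each row a prescribed number of times, at most $k$. Simulate the responses, run the knockoff procedure, and report its FDP.

**Proposition 3.** *Let $K$ have margin $\eta>0$. Suppose that $P(\max_j|X_j|>\tau)\le\alpha$, and that $|\mathbb Eg(X)-\mathbb Eg(\tilde X)|\le\alpha$ for all $g\in\mathcal C_k$. Then*
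$$\mathrm{FDR}\le q+\frac{C\kappa\sqrt n\,\log^3(6pk)}{k}+18nk\alpha .$$

For bounded variables, a constant inflation of the FDR thus yields a simulation-based classifier whose accuracy exceeds chance by about $1/(\kappa n^{3/2})$, up to logarithms.

## 5 When the diagnostic fails: exact examples

All the examples have Gaussian data, with one direction of variance missed by the model.

### 5.1 Exchangeability is not certified

**Proposition 4.** *There are generators with $D=I/2$ and margin $1$, and centered Gaussian laws $P$ with $\mathrm{Var}(X_j)=2$, such that, as $p\to\infty$,*
$$H(P,PK)\le\sqrt2\,p^{-1/4},\qquad \mathrm{TV}(P,Q)\to1,\qquad \mathrm{TV}\big((X,\tilde X),(\tilde X,X)\big)\to1 .$$

Here a single pair reveals which row is the knockoff. Theorem 1 still gives $\mathrm{FDR}\le q+o(1)$ for every statistic when $n=o(\sqrt p/\log^9p)$. The theorem therefore cannot be proved by showing that the model is nearly right, or that the pair is nearly exchangeable.

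### 5.2 A blind spot of equi-correlated knockoffs

**Proposition 5.** *Let the generator be degenerate, and let $u\ne0$ satisfy $D\hat\Sigma^{-1}u=2u$. For every $t>0$, the law $P=\mathcal N(0,\hat\Sigma+tuu^\top)$ satisfies $PK=P$. If $u$ has $m\ge1/q$ nonzero entries, there are a linear model and a knockoff statistic for which $\mathrm{FDR}\to1-1/m$ as $n\to\infty$.*

The equi-correlated choice $s_j=2\lambda_{\min}(\hat\Sigma)\wedge1$ is degenerate whenever $\lambda_{\min}(\hat\Sigma)\le1/2$. The vector $u$ is then any eigenvector for the smallest eigenvalue. The generator reflects the data in that direction, so it reproduces any error in the corresponding variance.

### 5.3 Sharpness of the bound

**Proposition 6.** *Fix $q\le1/4$. There is a constant $C_q$ such that each of the following cases contains a generator, a centered Gaussian law $P$, a linear model and a knockoff statistic with $\mathrm{FDR}\ge1/2$.*

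*(a) For any $s\in(0,1/2]$, $t\ge1$ and $n\ge C_q/s$: $D=sI$, the margin is $1$, $\mathrm{Var}(X_j)=1+t$, and $H(P,PK)\le C_q\sqrt{s/(tn)}$.*

*(b) For any $\eta\in[0,1]$ and $n\ge C_q$: $D=I/2$, the margin is $\eta$, $\mathrm{Var}(X_j)\le2$, and $H(P,PK)\le C_q\,\eta/\sqrt n$.*

In (a), condition (1) holds with $\tau$ of order $\sqrt{tL}$. In (b) with $\eta>0$, it holds with $\tau$ of order $\sqrt L$. In both cases error control is lost while $\kappa\sqrt n\,\varepsilon=O_q(\sqrt L)$. The dependence of Theorem 1 on $n$, $\tau$, $s_{\min}$ and $\eta$ is therefore optimal up to logarithms.

## 6 Discussion

For Gaussian knockoffs with a margin, the distribution of the knockoff rows alone bounds the FDR. No separate check of the pairing is needed. The margin matters: a chance-level diagnostic gives no guarantee for a degenerate generator. Spector and Janson (2022) showed that degeneracy can also destroy power, so there are now two reasons to avoid it.

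The closest statistical result is that of Barber, Candès and Samworth (2020). They bound the FDR through the discrepancy between the true and fitted laws of each $X_j$ given $X_{-j}$. Their leave-one-out argument is the last step of our proof. What is new is that all $p$ discrepancies are controlled at once by a single two-sample distance. Fan, Gao and Lv (2023) and Fan, Gao, Lv and Xu (2025) obtain asymptotic control for particular statistics, from a coupling or from matched moments. Romano, Sesia and Candès (2020) apply two-sample tests to the $2p$-dimensional pair and its swaps. Proposition 4 shows that such tests can reject although the FDR is nearly controlled. To our knowledge, no earlier result bounds the FDR by the discrepancy between the two marginal laws.

Theorem 1 is also a statement about metastable distributions of Markov chains. Jayakumar et al. (2024) show that approximate detailed balance gives accurate single-site conditionals, and that it can be much stronger than approximate stationarity. For local quantum dynamics, Bergamaschi, Chen and Vazirani (2025) derive local properties from approximate stationarity, with a loss polynomial in the system size. Wang, Ye and Chen (2026) remove the dependence on size under a local form of metastability. Our kernel is special, being Gaussian, but it moves all coordinates at once and may have dense interactions. For this kernel, global approximate stationarity suffices, with a nearly linear rate and a logarithmic loss in the dimension. Telescoping along a semigroup is a classical device, used for instance in the generator approach to Stein's method (Barbour, 1990).

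These results have three limits. First, they concern population distances. A particular trained classifier may miss a difference that a better one would find, so its failure is not a certificate. Second, the covariance must be fitted independently of the rows used for inference. Third, the proof uses the Gaussian form of the generator and does not cover the residual-permutation generators of Blain et al. (2024).

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Annals of Statistics*, 43.

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Annals of Statistics*, 48.

Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probability Theory and Related Fields*, 84.

Bergamaschi, T., Chen, C.-F. and Vazirani, U. (2025). A structural theory of quantum metastability: Markov properties and area laws. arXiv:2510.08538.

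Blain, A., Reyero Lobo, A., Linhart, J., Thirion, B. and Neuvial, P. (2024). When knockoffs fail: diagnosing and fixing non-exchangeability of knockoffs. arXiv:2407.06892.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B*, 80.

Fan, Y., Gao, L. and Lv, J. (2023). ARK: robust knockoffs inference with coupling. arXiv:2307.04400.

Fan, Y., Gao, L., Lv, J. and Xu, X. (2025). Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969.

Jayakumar, A., Lokhov, A. Y., Misra, S. and Vuffray, M. (2024). Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

Lopez-Paz, D. and Oquab, M. (2017). Revisiting classifier two-sample tests. *ICLR*.

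Romano, Y., Sesia, M. and Candès, E. (2020). Deep knockoffs. *Journal of the American Statistical Association*, 115.

Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. *Annals of Statistics*, 50.

Wang, B., Ye, Q. and Chen, C.-F. (2026). Efficient learning of quantum interactions from thermal metastable states. arXiv:2610.01538.

## Appendix A. Proof of Theorem 1

**Normalization.** We rescale the variables by $D^{-1/2}$. This commutes with swaps and preserves Hellinger distances. Put
$$B=D^{1/2}\hat\Sigma^{-1}D^{1/2},\qquad A=I-B,\qquad R=\tau/\sqrt{s_{\min}}.$$
In the new coordinates,
$$Q=\mathcal N(0,B^{-1}),\qquad K^k(x,\cdot)=\mathcal N\big(A^kx,\;B^{-1}(I-A^{2k})\big).$$
The eigenvalues of $A$ lie in $[-1+\eta,1)$. We have $(B^{-1})_{jj}=1/s_j\le R^2$, and $R^2\ge1/2$ because $s_j\le2$. Condition (1) implies
$$H(P,PK)+P(\|X\|_\infty>R)^{1/2}\le\varepsilon.$$

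Let $U=8\sqrt L$, and let $k_0$ be the smallest even integer with
$$k_0\ge120\,UL^2R+2L/\eta .$$
Then $8L^2\le k_0\le C\kappa L^{5/2}$. Define
$$G_m=\{x:\|A^tx\|_\infty\le R\text{ for }t=0,\dots,m\},$$
$$\operatorname{osc}h(y)=\max_j\sup_{|u|\le U}|h(y+ue_j)-h(y)| .$$

Fix a version of the law of $Y$ given $X_{\mathcal H_1}$. We write $\mathrm{FDR}(\mu)$ for the FDR when the rows have law $\mu$, with this response, the set $\mathcal H_0$, the generator and the statistic unchanged.

Among the four lemmas below, only the first uses (1). In the others, $\varepsilon\in(0,1]$ is a free parameter.

**Lemma A.1 (Trajectories stay bounded).** *Under (1), $P(G_m^c)\le(m+2)^2\varepsilon^2$.*

*Proof.* Let $(Z_t)$ be the chain with kernel $K$ and $Z_0\sim P$. Let $\sigma$ be the first $t\ge0$ with $\|Z_t\|_\infty>R$. Let $\sigma'$ be the same exit time for the chain $(Z_{t+1})_{t\ge0}$, which starts from $PK$. Put $\alpha_t=\mathbb P(\sigma=t)^{1/2}$ and $\beta_t=\mathbb P(\sigma'=t)^{1/2}$.

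The laws of $\sigma$ and $\sigma'$ are the images of $P$ and $PK$ under the same kernel, so
$$\sum_t(\alpha_t-\beta_t)^2\le H(P,PK)^2 .$$
Since $\sigma=t+1$ implies $\sigma'=t$, we have $\alpha_{t+1}\le\beta_t\le\alpha_t+|\alpha_t-\beta_t|$. By Cauchy–Schwarz,
$$\alpha_t\le\alpha_0+\sqrt t\,H(P,PK)\le\sqrt{t+1}\,\varepsilon .$$
Hence $\mathbb P(\sigma\le m)\le(m+2)^2\varepsilon^2/2$.

If $x\notin G_m$, then $|(A^tx)_j|>R$ for some $t\le m$ and some $j$. Given $Z_0=x$, the variable $Z_{t,j}$ is symmetric about $(A^tx)_j$. Thus $\mathbb P(\sigma\le m\mid Z_0=x)\ge1/2$, and the claim follows. ∎

**Lemma A.2 (Bounded trajectories are slow).** *If $k$ is even, $k_0\le k\le1/\varepsilon$ and $x\in G_{2k}$, then*
$$\|BA^kx\|_\infty\le52L^2R/k.$$

*Proof.* Fix $j$. The spectral decomposition of $A$ gives $(A^tx)_j=\sum_ic_ia_i^t$, with $\sum_i|c_i|\le\|x\|_2\le\sqrt pR$. For integers $t\ge k/2$, the terms with $a_i\le0$ contribute at most
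$$\sqrt pR\,e^{-\eta k/2}\le\sqrt pR\,e^{-L}\le R/k. \tag{2}$$

The function $g(z)=\sum_{a_i>0}c_ia_i^z$ is entire and bounded by $\sqrt pR$ on $\{\operatorname{Re}z\ge0\}$. Let $\Pi$ be its Taylor polynomial at $k$ of degree $r=\lceil L\rceil\le2L$. We have $2^r\ge\sqrt p$. For $t\in I=[k/2,3k/2]$, Cauchy's estimates on the disc of radius $k$ give
$$|g(t)-\Pi(t)|\le2\sqrt pR\Big(\frac{|t-k|}k\Big)^{r+1}\le\frac{2R|t-k|}{k}. \tag{3}$$
Since $x\in G_{2k}$, (2) and (3) show that $|\Pi|\le3R$ at the integers of $I$.

Markov's inequality (Borwein and Erdélyi, 1995) states that a polynomial of degree at most $r$ on an interval of length $k$ satisfies $\sup|\Pi'|\le(2r^2/k)\sup|\Pi|$. Every point of $I$ is within $1/2$ of an integer of $I$. So $\Delta=\sup_I|\Pi'|$ satisfies
$$\Delta\le\frac{2r^2}{k}\Big(3R+\frac\Delta2\Big).$$
As $k\ge2r^2$, this gives $\Delta\le12r^2R/k\le48L^2R/k$.

Finally, $(BA^kx)_j=(A^kx)_j-(A^{k+1}x)_j$. By (2) and (3), its absolute value is at most $\Delta+4R/k$. ∎

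Let $f_k(z,\cdot)$ be the density of $K^k(z,\cdot)$ with respect to $Q$, and put
$$\phi_k(z,y)=\frac{\operatorname{osc}f_k(z,\cdot)(y)}{f_k(z,y)} .$$

**Lemma A.3 (The transition density is flat).** *Let $k$ be even, $k_0\le k\le1/(2\varepsilon)$ and $x\in G_{4k}$. Let either $Z=x$ or $Z\sim K^k(x,\cdot)$, and let $Z'\sim K^k(Z,\cdot)$. Then*
$$\mathbb E\big(\phi_k(Z,Z')-k_0/k\big)_+\le\varepsilon^3 .$$

*Proof.* Put $J=BA^{2k}(I-A^{2k})^{-1}$. Expanding the Gaussian densities gives
$$\log\frac{f_k(Z,Z'+ue_j)}{f_k(Z,Z')}=uV_j-\frac{u^2}2J_{jj},\qquad V=BA^kZ-J(Z'-A^kZ). \tag{4}$$
The vector $V$ is Gaussian. In the first case, it has mean $BA^kx$ and covariance $JA^{2k}$. In the second, it has mean $BA^{2k}x$ and covariance $J\{(I-A^{2k})^2+A^{2k}\}$. In both cases $\mathrm{Cov}(V)\preceq J$, and Lemma A.2 gives $\|\mathbb EV\|_\infty\le52L^2R/k$.

To bound $J$, let $a=1-b$ be an eigenvalue of $A$. If $a\ge0$, then
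$$\frac{ba^{2k}}{1-a^{2k}}\le\frac b{e^{2kb}-1}\le\frac1{2k^2b}.$$
If $a<0$, then $a^{2k}\le e^{-4L}\le k^{-4}$. The left side is then at most $4k^{-4}\le1/(2k^2b)$. Hence $J\preceq B^{-1}/(2k^2)$, and $J_{jj}\le R^2/k^2$.

Let $\zeta=(k/R)\|V-\mathbb EV\|_\infty$. This is the largest absolute value of $p$ centered Gaussian variables of variance at most $1$. Let $\theta=UR/k$, so that $\theta\le k_0/(120L^2k)$. For $|u|\le U$, the log-ratio in (4) is at most $\theta(53L^2+\zeta)$ in absolute value.

If $\zeta\le7L^2$, this is at most $k_0/(2k)$, and therefore $\phi_k\le k_0/k$. In all cases $\phi_k\le2e^\zeta$. By Cauchy–Schwarz,
$$\mathbb E\big[2e^\zeta\,1\{\zeta>7L^2\}\big]\le2(2pe^2)^{1/2}\big(2pe^{-49L^4/2}\big)^{1/2}\le11p\,e^{-12L}\le\varepsilon^3 .\qquad ∎$$

**Lemma A.4 (Flatness gives error control).** *Let $P_0$ be a probability measure with a positive continuous density $h$ with respect to $Q$. Put*
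$$\omega=\min(1,\operatorname{osc}h/h),\qquad w=\|\omega\|_{L^2(P_0)}+\varepsilon.$$
*When $X\sim P_0$, each single swap moves the law of $(X,\tilde X)$ by at most $Cw$ in Hellinger distance, and*
$$\mathrm{FDR}(P_0)\le q+Cw\sqrt{nL}.$$

*Proof.* **Step 1: the knockoff moves are short.** Write $\tilde X-X=-BX+\xi$, where $\xi$ is centered Gaussian with covariance $I+A\preceq2I$. Let $t=U/2=4\sqrt L$. Then $\mathbb P(\|\xi\|_\infty>t)\le2pe^{-4L}$.

Let $p_0(x)\propto h(x)e^{-x^\top Bx/2}$ be the Lebesgue density of $P_0$. Suppose that $\omega(x)\le1/2$ and $(Bx)_j>t$. Since $B_{jj}\le2$,
$$\frac{p_0(x-te_j/2)}{p_0(x)}\ge\frac12\exp\Big(\frac{t^2}2-\frac{t^2}4\Big)=\frac12e^{4L}.$$
Integrating shows that the set of such $x$ has probability at most $2e^{-4L}$. The same holds when $(Bx)_j<-t$. Therefore
$$\mathbb P\big(\omega(X)\le1/2,\ \|\tilde X-X\|_\infty>U\big)\le6pe^{-4L}\le\varepsilon^2. \tag{5}$$

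**Step 2: single swaps.** The density of $(X,\tilde X)$ is $h(x)$ times a swap-invariant density. Its log-likelihood ratio against its $j$-th swap is thus
$$\psi_j=\log h(X)-\log h\big(X+(\tilde X_j-X_j)e_j\big).$$
If $\omega(X)\le1/2$ and $\|\tilde X-X\|_\infty\le U$, then $|\psi_j|\le2\omega(X)$ for all $j$. With (5), this gives
$$v^2:=\mathbb E\min\Big(1,\max_j\psi_j^2\Big)\le4\,\mathbb E\,\omega(X)^2+\varepsilon^2\le4w^2 .$$
The swap exchanges the sets $\{\psi_j>0\}$ and $\{\psi_j<0\}$. The squared Hellinger distance therefore equals $2\mathbb E[(1-e^{-\psi_j/2})^21\{\psi_j>0\}]$, which is at most $2v^2$.

**Step 3: leaving one out.** This step follows Barber, Candès and Samworth (2020). Let $\Psi_j$ be the sum of $\psi_j$ over the $n$ rows. For $j\in\mathcal H_0$ and any nonnegative function $F$ of the data,
$$\mathbb E[e^{-\Psi_j}F]=\mathbb E[F\circ\mathrm{swap}(j)].$$
Let $T_j$ be the threshold computed after replacing $W_j$ by $|W_j|$, and let $N_j=1+\#\{i\ne j:W_i\le-T_j\}$. Both are invariant under $\mathrm{swap}(j)$. If $j\in\hat S$, then $T=T_j$ and $1/|\hat S|\le q/N_j$. Hence
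$$\mathbb E\sum_{j\in\mathcal H_0}\frac{e^{-\Psi_j}1\{j\in\hat S\}}{|\hat S|\vee1}\le q\sum_{j\in\mathcal H_0}\mathbb E\frac{e^{-\Psi_j}1\{W_j\ge T_j\}}{N_j}=q\,\mathbb E\sum_{j\in\mathcal H_0}\frac{1\{W_j\le-T_j\}}{N_j}.$$

Suppose that $i$ and $j$ both contribute to the last sum, with $T_j\le T_i$. Then $W_i,W_j\le-T_j$, so flipping either of them gives the same counts at level $T_j$. It follows that $T_i=T_j$. Each denominator is therefore at least the number of contributing indices, and the sum is at most $1$. Since $1\le e^{-x}+\min(1,x_+)$ for all real $x$, we obtain
$$\mathrm{FDR}(P_0)\le q+\mathbb E\min\Big(1,\max_j(\Psi_j)_+\Big). \tag{6}$$

**Step 4: summing over rows.** Let $\bar\psi_j=\psi_j1\{|\psi_j|\le1\}$, and let $\bar\Psi_j$ be its sum over the rows. With probability at least $1-nv^2$, we have $\bar\Psi_j=\Psi_j$ for all $j$. The swap gives $\mathbb E\bar\psi_j=-\mathbb E[\bar\psi_je^{-\psi_j}]$, so
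$$\mathbb E\bar\psi_j=\tfrac12\mathbb E\big[\bar\psi_j(1-e^{-\psi_j})\big]\le\mathbb E\bar\psi_j^2\le v^2 .$$
Symmetrization and the maximal inequality for Rademacher sums give
$$\mathbb E\max_j|\bar\Psi_j-\mathbb E\bar\Psi_j|\le2\sqrt{2\log(2p)}\,\Big(n\,\mathbb E\max_j\bar\psi_j^2\Big)^{1/2}\le v\sqrt{8n\log(2p)} .$$
The last term of (6) is thus at most $\min\{1,\,2nv^2+v\sqrt{8n\log(2p)}\}\le Cw\sqrt{nL}$. ∎

**Proof of Theorem 1.** If $k_0\varepsilon>1/10$, both claims are trivial for $C$ large enough. Assume that $k_0\varepsilon\le1/10$. Put $k_l=2^lk_0$, and let $M$ be the largest integer with $k_M\le1/(2\varepsilon)$. Then
$$M\le2L,\qquad M+1\le1/\varepsilon,\qquad 2^{-M}\le4k_0\varepsilon.$$

**Step 1: dyadic approximations.** For $l\le M$, let $\mu_l$ be the restriction of $P$ to $G_{4k_l}$, without renormalization. For $l<M$, let $\mu_l'=\mu_{l+1}K^{k_l}$, and set $\mu_M'=0$.

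Lemma A.1 gives $H(P,\mu_l)\le5k_l\varepsilon$. The triangle inequality gives $H(P,PK^k)\le k\varepsilon$ for every $k$. Hence, for $l<M$,
$$H(\mu_l,\mu_l')\le H(\mu_l,P)+H(P,PK^{k_l})+H(P,\mu_{l+1})\le16k_l\varepsilon .$$

Define
$$h_l=\int f_{k_l}(z,\cdot)\,\mu_l(dz),\qquad d_l=\int f_{k_l}(z,\cdot)\,|\mu_l-\mu_l'|(dz),\qquad \delta_l=\frac{d_l}{h_l+h_{l+1}},$$
the last two for $l<M$, with $0/0=0$. The semigroup property gives $h_{l+1}=\int f_{k_l}(z,\cdot)\,\mu_l'(dz)$, so $|h_l-h_{l+1}|\le d_l$. Applying Cauchy–Schwarz in $z$ and integrating against $Q$,
$$\int\delta_l^2\,(h_l+h_{l+1})\,dQ\le\int\frac{(d\mu_l-d\mu_l')^2}{d\mu_l+d\mu_l'}\le2H(\mu_l,\mu_l')^2\le2(16k_l\varepsilon)^2. \tag{7}$$

**Step 2: oscillation at each scale.** Put
$$\rho_l=\int f_{k_l}(z,\cdot)\,\big(\phi_{k_l}(z,\cdot)-2^{-l}\big)_+\,(\mu_l+\mu_l')(dz),\qquad\rho=\sum_{l\le M}\rho_l .$$
Both $\mu_l$ and $\mu_{l+1}$ are carried by $G_{4k_l}$. The two cases of Lemma A.3 therefore give $\int\rho_l\,dQ\le2\varepsilon^3$, so $\int\rho\,dQ\le2\varepsilon^2$. Moving the supremum inside the integrals,
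$$\operatorname{osc}h_l\le2^{-l}h_l+\rho_l,\qquad\operatorname{osc}(h_l-h_{l+1})\le2^{-l}d_l+\rho_l .$$
By telescoping, at every point $y$ and for every $m\le M$,
$$\operatorname{osc}h_0\le\sum_{l<m}2^{-l}d_l+2^{-m}h_m+\rho. \tag{8}$$

**Step 3: stopping at a scale that depends on the point.** The mass of $\mu_0$ is at least $1-25k_0^2\varepsilon^2\ge3/4$, so $h_0$ is positive and continuous. Let $m=m(y)$ be the first index below $M$ with $\delta_0(y)+\dots+\delta_m(y)>1/4$. Let $m=M$ if there is none.

For $l<m$, the ratio $h_{l+1}/h_l$ lies between $(1-\delta_l)/(1+\delta_l)$ and its inverse. Since $\sum_{l<m}\delta_l\le1/4$,
$$h_0/2\le h_l\le2h_0\qquad\text{for }l\le m. \tag{9}$$
In particular, $d_l\le4\delta_lh_0$ for $l<m$. If $m<M$, the definition of $m$ also gives $2^{-m}\le4\sum_{l\le m}2^{-l}\delta_l$. Inserting these bounds in (8),
$$\frac{\operatorname{osc}h_0}{h_0}\le12\sum_{l<M}2^{-l}\delta_l\,1\{l\le m\}+2^{1-M}+\frac\rho{h_0}.$$

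By (7) and (9), the function $\delta_l1\{l\le m\}$ has norm at most $32k_l\varepsilon$ in $L^2(h_0\,dQ)$. Also,
$$\int\min(1,\rho/h_0)^2\,h_0\,dQ\le\int\rho\,dQ\le2\varepsilon^2.$$
Since $2^{-l}k_l=k_0$, the function $\omega=\min(1,\operatorname{osc}h_0/h_0)$ satisfies
$$\|\omega\|_{L^2(h_0\,dQ)}\le384Mk_0\varepsilon+8k_0\varepsilon+\sqrt2\,\varepsilon\le C\kappa L^{7/2}\varepsilon .$$

**Step 4: conclusion.** Let $P_0$ be the measure $\mu_0K^{k_0}$, normalized to have mass one. Normalization does not change $\omega$, so Lemma A.4 applies with $w\le C\kappa L^{7/2}\varepsilon$. Moreover,
$$H(P,P_0)\le k_0\varepsilon+5k_0\varepsilon+25k_0^2\varepsilon^2\le9k_0\varepsilon.$$
The FDP lies in $[0,1]$, and hence
$$\mathrm{FDR}(P)\le\mathrm{FDR}(P_0)+\sqrt n\,H(P,P_0)\le q+C\kappa L^4\sqrt n\,\varepsilon .$$
By the triangle inequality, the single-swap distance under $P$ is at most $2H(P,P_0)+Cw$. ∎

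## Appendix B. Proof of Proposition 3

We use the notation of Appendix A with $\varepsilon=1/(2k)$, so that $L=\log(6pk)$. We may assume that $k\ge k_0$ and $17k\alpha<1$, since the bound is otherwise trivial.

Pass from $P^{\otimes n}$ to $(PK^k)^{\otimes n}$ in $nk$ steps, each of which changes one row from $PK^t$ to $(PK)K^t$. The change in FDR at each step is $\mathbb Eg(\tilde X)-\mathbb Eg(X)$ for a score of the second type. Thus
$$\mathrm{FDR}(P)\le\mathrm{FDR}(PK^k)+nk\alpha .$$

Define $\sigma$ and $\sigma'$ as in Lemma A.1, but for the box $[-\tau,\tau]^p$ in the original units. This box is contained in the one used there. Scores of the first type give, for $t<4k$,
$$\mathbb P(\sigma\le t+1)\le\mathbb P(\sigma=0)+\mathbb P(\sigma'\le t)\le\mathbb P(\sigma\le t)+2\alpha .$$
The symmetry argument of Lemma A.1 then gives $P(G_{4k}^c)\le2(8k+1)\alpha\le17k\alpha$. Replacing $PK^k$ by $P_0=P(\cdot\mid G_{4k})K^k$ therefore changes the FDR by at most $17nk\alpha$.

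By Lemma A.3, the density $h=dP_0/dQ$ satisfies $\operatorname{osc}h\le(k_0/k)h+\rho$, with $\rho\ge0$ and $\int\rho\,dQ\le\varepsilon^3$. Lemma A.4 applies with $w\le Ck_0/k$, and gives
$$\mathrm{FDR}(P_0)\le q+C\kappa L^3\sqrt n/k.$$
Adding the three terms proves the claim. ∎

## Appendix C. Analysis of the examples

We return to the original units. Let $D\hat\Sigma^{-1}u=bu$ with $b\in(0,2]$, and put $P_t=\mathcal N(0,\hat\Sigma+tuu^\top)$. The generator preserves $Q$ and multiplies a shift along $u$ by $1-b$. Hence
$$P_tK=P_{(1-b)^2t}.$$

After whitening by $\hat\Sigma$, these two laws differ in only one variance. It equals $1+t\gamma$ for $P_t$ and $1+(1-b)^2t\gamma$ for $P_tK$, where $\gamma=u^\top\hat\Sigma^{-1}u$. For $0<r\le1$,
$$H\big(\mathcal N(0,1),\mathcal N(0,r^2)\big)^2=2-2\sqrt{\frac{2r}{1+r^2}}\le2(1-r)^2\le2(1-r^2)^2 .$$
Therefore
$$H(P_t,P_tK)\le\sqrt2\,b(2-b)\min(1,t\gamma). \tag{10}$$

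Let $Y=X_1+\xi$, with $\xi$ an independent standard Gaussian variable, so that $\mathcal H_1=\{1\}$. Under $P_t$,
$$\mathbb E[(X_j-\tilde X_j)Y]=s_11\{j=1\}+bt\,u_1u_j,\qquad \mathrm{Var}(X_j-\tilde X_j)=2s_j+b^2t\,u_j^2. \tag{11}$$

Finally, let $\Sigma_\lambda$ be the $p\times p$ matrix with eigenvalue $\lambda$ on the all-ones vector $\mathbf 1$ and eigenvalue $(p-\lambda)/(p-1)$ on its orthogonal complement. It has unit diagonal. For $\hat\Sigma=\Sigma_\lambda$, $D=sI$ and $u=\mathbf 1$, we have $b=s/\lambda$ and $\gamma=p/\lambda$.

**Proof of Proposition 4.** Take $\hat\Sigma=\Sigma_\lambda$ with $\lambda=p^{1/4}$, and take $s=1/2$, $u=\mathbf 1$ and $t=1$. For large $p$ the margin is $1$, and (10) gives the bound on $H(P,PK)$.

The coordinate average $\bar X$ has variance $1+\lambda/p$ under $P$ and $\lambda/p\to0$ under $Q$. Thus $\mathrm{TV}(P,Q)\to1$.

The coordinate average of $\tilde X$ is $(1-b)\bar X$ plus an independent Gaussian variable of variance at most $1/p$. Since $b\sqrt p\to\infty$, it is smaller than $\bar X$ in absolute value with probability tending to one. This event separates $(X,\tilde X)$ from $(\tilde X,X)$. ∎

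**Proof of Proposition 5.** Here $b=2$, so $P_tK=P_t$. Relabel the variables so that $u_1\ne0$, and take
$$W_j=u_1u_j(\mathbf X_j-\tilde{\mathbf X}_j)^\top\mathbf Y.$$
This statistic vanishes off the support of $u$. By (11) and the law of large numbers, it is positive on the whole support with probability tending to one. On that event the procedure selects the support, because $qm\ge1$, and $\mathrm{FDP}=1-1/m$. ∎

**Proof of Proposition 6.** Let $m=\lceil1/q\rceil\ge4$ and $c=\sqrt{54m}$. Take $\hat\Sigma=\Sigma_\lambda$, $D=sI$ and $u=\mathbf 1$. Let $W_j=(\mathbf X_j-\tilde{\mathbf X}_j)^\top\mathbf Y$ for $j\le m$, and $W_j=0$ otherwise.

The product of two centered, jointly Gaussian variables has variance at most twice the product of their variances. By (11) and Chebyshev's inequality, for $j\le m$,
$$\mathbb P(W_j\le0)\le\frac{2(2s+b^2t)(2+t)}{nb^2t^2}. \tag{12}$$
If this is at most $18/c^2=1/(3m)$, all $m$ variables are selected with probability at least $2/3$. In that case $\mathrm{FDR}\ge\frac23(1-1/m)\ge1/2$.

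(a) For $n\ge c^2/s$, take $\lambda=\sqrt{stn}/c\ge1$ and $p=\max(m,\lceil2\lambda\rceil)$. Then $\hat\Sigma\succeq I/2\succeq D$, so the margin is $1$, and $b=c\sqrt{s/(tn)}$. The right side of (12) is at most $12/c^2+6/n\le18/c^2$. By (10), $H(P,PK)\le2\sqrt2\,c\sqrt{s/(tn)}$.

(b) For $n\ge c^2$, take $p=m$, $s=1/2$, $\lambda=s/(2-\eta)$ and $t=c/\sqrt n\le1$. The margin is $\eta$, and we have $b=2-\eta\ge1$ and $\gamma\le4m$. The right side of (12) is at most $12/c^2$. By (10), $H(P,PK)\le8\sqrt2\,mc\,\eta/\sqrt n$. ∎
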